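# Exact Errors of Laplace, Variational and Expectation Propagation Approximations in Gaussian Process Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior in Gaussian process classification is usually replaced by a Gaussian, chosen by the Laplace method, variational inference (VI) or expectation propagation (EP). The three methods have been compared extensively in experiments and in parametric theory, but the size of their errors in the nonparametric regime has remained unknown. We determine the leading errors in the posterior mean, the posterior variance and the evidence, with explicit constants, for periodic Matérn priors of every smoothness $\nu$ in every dimension $d$. With $N\asymp n^{2\nu/(2\nu+d)}$, the mean error is of order $N^{-1}$ for the Laplace method and $N^{-2}$ for VI and EP. Every EP fixed point has the same leading errors as VI, and both underestimate the variance and the evidence. The results hold even when the Kullback–Leibler divergence of the best Gaussian approximation tends to infinity. They follow from a finite-sample expansion for general kernels, evaluated through the equivalent kernel.

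## 1 Introduction

Gaussian process (GP) classification with $n$ observations leads to an $n$-dimensional integral without a closed form. The standard remedies are the Laplace method (Williams and Barber, 1998), Gaussian VI (Opper and Archambeau, 2009) and EP (Opper and Winther, 2000; Minka, 2001). Their accuracy is hard to analyze because the model grows with the sample. A Matérn prior of smoothness $\nu$ in dimension $d$ has effective dimension $d_{\rm eff}\asymp n^{d/(2\nu+d)}$, so each effective parameter is informed by only about $n^{2\nu/(2\nu+d)}$ observations.

### 1.1 Related Works

Kuss and Rasmussen (2005) and Nickisch and Rasmussen (2008) found experimentally that EP is very accurate, whereas the Laplace method shrinks the latent mean and gives overly cautious predictions. In fixed dimension, Dehaene and Barthelmé (2015, 2018) gave a theoretical account, including an $O(n^{-2})$ bound on the error of the EP mean. Katsevich and Rigollet (2024) proved that VI improves on the Laplace mean when the squared dimension is small compared with $n$.

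Total variation bounds for the Laplace method require a similar condition on an effective dimension (Kasprzak et al., 2025; Katsevich and Spokoiny, 2025). For Matérn priors, $d_{\rm eff}^2\ll n$ means $\nu>d/2$, which excludes $\nu=3/2$ already at $d=3$. Katsevich and Katsevich (2026) expand finite-dimensional Laplace integrals beyond this threshold. Cui et al. (2024) bound marginal errors by Stein's method when the precision matrix is sparse and well conditioned, or diagonally dominant.

Correction terms are also available. Those for the Laplace method are classical (Shun and McCullagh, 1995; see also Katsevich, 2023). Opper et al. (2013) derived a formal cumulant expansion around EP, whose first term corresponds to the evidence correction below. To our knowledge, no earlier result controls the remainders of these corrections in nonparametric GP classification or finds their limits.

### 1.2 Our Contribution

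We obtain the leading constant for each of the following orders, where $N\asymp n^{2\nu/(2\nu+d)}$.

| Error in | Laplace | VI and EP (same constants) |
|---|---|---|
| posterior mean at a point | $N^{-1}$ | $N^{-2}$ |
| posterior variance at a point | $N^{-2}$ | $N^{-2}$ |
| log evidence | $nN^{-2}$ | $nN^{-2}$ |

The results cover the logistic and probit links and all $\nu>0$ and $d\ge1$. The input density need only be continuous and positive, and the true latent function continuous. We also find sharp thresholds for spatial averages: the error of the mean is negligible against the posterior standard deviation when $\nu>d/2$ for the Laplace method, and when $\nu>d/6$ for VI and EP.

## 2 Background and Problem Formulation

This section introduces the model, puts the three approximations in a common form, and recalls the equivalent kernel.

### 2.1 Gaussian process classification

**Posterior.** We observe $(X_i,Y_i)_{i=1}^n$ with $Y_i\in\{\pm1\}$, and write $f_i=f(X_i)$ for any function $f$. Let $\Psi$ be the logistic or the standard normal distribution function, and let $\ell_i(u)=-\log\Psi(Y_iu)$. The prior $\Pi$ is a centered GP with continuous paths on a compact metric space, a strictly positive definite kernel, and reproducing kernel Hilbert space $\mathbb H$. The posterior is
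$$d\pi=Z^{-1}e^{-\sum_i\ell_i(f_i)}\,d\Pi .$$
We denote its mean and variance functions by $m$ and $v$, and call $Z$ the evidence.

**Matérn prior.** On the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, fix $\nu,\tau,\kappa>0$ and let $\alpha=\nu+d/2$. The Matérn prior is defined by
$$\|\varphi\|_{\mathbb H}^2=\tau^{-2}\sum_{k\in\mathbb Z^d}(\kappa^2+|2\pi k|^2)^\alpha|\hat\varphi_k|^2 .$$
Its bandwidth is $h=(n\tau^2)^{-1/(2\alpha)}$, and its local sample size is $N=nh^d$.

### 2.2 Three Gaussian approximations

For $w\in[0,\infty)^n$, let $\Sigma_w$ be the reproducing kernel of the inner product $\langle\varphi,\psi\rangle_{\mathbb H}+\sum_iw_i\varphi_i\psi_i$. Each method replaces $\ell_i(\mu_i+u)$ with $\ell_i(\mu_i)+g_iu+w_iu^2/2$, where $\mu\in\mathbb H$ satisfies
$$\langle\mu,\varphi\rangle_{\mathbb H}+\sum_ig_i\varphi_i=0\qquad\text{for all }\varphi\in\mathbb H. \tag{1}$$
This yields a GP $q$ with mean $\mu$, covariance $\Sigma=\Sigma_w$, variance $\sigma^2(x)=\Sigma(x,x)$ and a normalizing constant $Z_0$. With
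$$\Delta_i(u)=\ell_i(\mu_i+u)-\ell_i(\mu_i)-g_iu-w_iu^2/2,$$
we have $d\pi=(Z_0/Z)\,e^{-\sum_i\Delta_i(f_i-\mu_i)}dq$. The methods and their evidence estimates $Z_q$ are as follows.

**Laplace.** Require $\Delta_i'(0)=\Delta_i''(0)=0$, and set $Z_q=Z_0$. For uniform notation, put $W_i=0$.

**VI.** Require $E\Delta_i'(W_i)=E\Delta_i''(W_i)=0$ for $W_i\sim\mathcal N(0,\sigma_i^2)$. These are the stationarity conditions of $\mathrm{KL}(q\|\pi)$. Set $\log Z_q=\log Z_0-\sum_iE_q\Delta_i=\log Z-\mathrm{KL}(q\|\pi)$.

**EP.** Let $W_i$ have density proportional to $\exp\{-u^2/(2\sigma_i^2)-\Delta_i(u)\}$. Require $EW_i=0$ and $EW_i^2=\sigma_i^2$. Set $\log Z_q=\log Z_0+\sum_i\log E_qe^{-\Delta_i}$.

Solutions exist (Appendix E), and our results apply to all of them. We write $\chi=1$ for the Laplace method and $\chi=0$ for VI and EP.

### 2.3 Equivalent kernel

For $\gamma>0$, define
$$K_\gamma(z)=\int_{\mathbb R^d}\frac{e^{2\pi\mathrm i z\cdot\xi}}{\gamma+|2\pi\xi|^{2\alpha}}\,d\xi=\gamma^{-\nu/\alpha}K_1(\gamma^{1/(2\alpha)}z).$$
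Kernels of this kind describe smoothing splines locally (Silverman, 1984). With $\gamma$ equal to the input density at a point, they give the asymptotics of kernel ridge leverage scores (Pauwels et al., 2018; Chen and Yang, 2021). We need a version of this local formula for weights that depend on the labels, and prove it in Appendix C.

Only two constants enter our results:
$$c_0=K_1(0),\qquad c_3=\int_{\mathbb R^d}K_1^3 .$$
Both are positive because $K_1$ has a positive Fourier transform.

## 3 Approximation Errors via Spectral Analysis

We first give the error formulas and explain their origin. We then discuss their cost and state the guarantees.

### 3.1 The error formulas and a heuristic derivation

Write $\Sigma_{xi}=\Sigma(x,X_i)$, $\Sigma_{ij}=\Sigma(X_i,X_j)$, $t_i=\ell_i'''(\mu_i)$ and $r_i=\ell_i^{(4)}(\mu_i)$. The errors are expressed through four sums:
$$
\begin{aligned}
A_x&=-\tfrac12\sum_i\Sigma_{xi}t_i\sigma_i^2, &
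B_x&=\tfrac12\sum_{i,j}\Sigma_{xi}\,t_i\,\Sigma_{ij}^2\,t_j\,\Sigma_{xj},\\
T_x&=-\sum_it_i\Sigma_{xi}^3, &
D_x&=-\sum_i\Sigma_{xi}^2\big(t_iA_i+\tfrac12r_i\sigma_i^2\big).
\end{aligned}\tag{2}
$$
They arise from the integration by parts identity
$$m(x)-\mu(x)=-\sum_i\Sigma_{xi}\,E_\pi\Delta_i'(f_i-\mu_i).$$
If $\Sigma(x,\cdot)$ is concentrated near $x$, then $\sum_i|\Sigma_{xi}|$ is bounded. The error at $x$ is then no larger, up to a constant, than the error at a single site, however large $d_{\rm eff}$ may be. For the Laplace method, $\Delta_i'(u)\approx t_iu^2/2$, which gives $A_x$. For VI and EP, $\Delta_i'(u)\approx t_i(u^2-\sigma_i^2)/2$, so this term cancels and the variance error $B$ and third cumulant $T$ take over.

To evaluate the sums, let $p$ be the input density and $f_0$ the true latent function. Define
$$I_j(x)=E\big[\ell_1^{(j)}(f_0(x))\mid X_1=x\big],\qquad \gamma=pI_2,\qquad a_3=I_3/I_2,\qquad a_4=I_4/I_2 .$$
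Holding these functions constant near $x$ suggests $N\Sigma(x,x+hz)\approx K_{\gamma(x)}(z)$. Each sum in (2) then becomes an integral of the equivalent kernel times a power of
$$\eta(x)=\frac{\gamma(x)^{-\nu/\alpha}}{N}=\tau^{d/\alpha}\big(n\gamma(x)\big)^{-2\nu/(2\nu+d)} .$$
The appendix proves both steps.

### 3.2 Computational complexity

Given the matrix $(\Sigma_{ij})$, the values of $A$, $T$ and $D$ at all inputs cost $O(n^2)$ operations, and those of $B$ cost $O(n^3)$. The leading errors can therefore be removed at the cost, up to a constant, of one EP sweep. In the Matérn setting below, the corrected VI and EP means and variances have error $O(N^{-5/2})$.

### 3.3 Theoretical results

The first result is deterministic and applies to any prior as in Section 2.1.

**Theorem 1 (Finite-sample expansion).** *Let $q$ be any of the three approximations. Suppose that*
$$E_\Pi\|f\|_\infty\le\Lambda,\qquad\|\mu\|_\infty\le\Lambda,\qquad\sup_x\sum_i|\Sigma_{xi}|\le\Lambda,\qquad\sup_x\sigma(x)\le\varepsilon .$$
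*There is $\varepsilon_0(\Lambda)>0$ such that, for $\varepsilon\le\varepsilon_0(\Lambda)$ and every $x$,*
$$
\begin{aligned}
m(x)-\mu(x)&=\begin{cases}A_x+O(\varepsilon^3)&\text{(Laplace)},\\ -\sum_i\Sigma_{xi}\big(\tfrac12t_iB_i+\tfrac16r_iT_i\big)+O(\varepsilon^5)&\text{(VI, EP)},\end{cases}\\
v(x)-\sigma^2(x)&=B_x+\chi D_x+O(\varepsilon^5),\\
\log Z-\log Z_q&=-\tfrac1{12}\sum_it_iT_i-\chi\sum_i\big(\tfrac14t_i\sigma_i^2A_i+\tfrac18r_i\sigma_i^4\big)+O(n\varepsilon^5).
\end{aligned}
$$
*The implied constants depend only on $\Lambda$.*

The closed forms use two assumptions.

**Assumption 1.** The prior is the Matérn prior on $\mathbb T$, with $\nu,\tau,\kappa$ fixed.

**Assumption 2.** The observations are i.i.d. The inputs have a continuous positive density $p$, and $P(Y=1\mid X=x)=\Psi(f_0(x))$ for a continuous $f_0:\mathbb T\to\mathbb R$.

In particular, $f_0$ need not belong to $\mathbb H$ or match the smoothness of the prior.

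**Theorem 2 (Exact errors).** *Under Assumptions 1 and 2, the following hold almost surely as $n\to\infty$, uniformly in $x\in\mathbb T$ and over all solutions of the equations in Section 2.2. For each method, $\sigma^2=c_0\eta+o(N^{-1})$, and*
$$
\begin{aligned}
m-\mu&=\begin{cases}-\dfrac{c_0}{2}\,a_3\,\eta+o(N^{-1})&\text{(Laplace)},\\[2mm]
c_3\Big[\dfrac{a_3a_4}{6}-\Big(1-\dfrac d{3\alpha}\Big)\dfrac{a_3^3}{4}\Big]\eta^2+o(N^{-2})&\text{(VI, EP)},\end{cases}\\[1mm]
v-\sigma^2&=\Big[\frac{c_3}2\Big(1-\frac d{3\alpha}\Big)a_3^2+\chi\,\frac{\nu c_0^2}{2\alpha}(a_3^2-a_4)\Big]\eta^2+o(N^{-2}),\\[1mm]
\log Z-\log Z_q&=n\int_{\mathbb T}\Big[\frac{c_3}{12}a_3^2+\chi\,\frac{c_0^2}8(a_3^2-a_4)\Big]\gamma\,\eta^2\,dx+o(nN^{-2}).
\end{aligned}
$$

Since $d<2\alpha$, both VI and EP eventually underestimate the variance wherever $a_3\neq0$. If $a_3\not\equiv0$, the EP evidence is eventually below the true evidence, and its gap is asymptotically equal to the variational gap. This gap has order $n^{(d-2\nu)/(2\nu+d)}$. For $\nu<d/2$, even the best Gaussian therefore has $\mathrm{KL}(q\|\pi)\to\infty$, while the pointwise formulas remain valid.

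**Example (logistic link).** Here $a_3=1-2\Psi(f_0)$ and $a_4=(3a_3^2-1)/2$. The Laplace mean is thus shrunk toward zero, as seen in experiments. The leading mean error of VI and EP is $-\frac{c_3}{12}a_3(1-da_3^2/\alpha)\eta^2$. For $d=1$ and $\nu=1/2$, we have $K_1(z)=e^{-|z|}/2$, and for either method
$$\log Z-\log Z_q\longrightarrow\frac{\tau^2}{144}\int_0^1\big(1-2\Psi(f_0(x))\big)^2dx,$$
whatever the input density.

**Corollary 3 (Predictions and averages).** *The following hold in the setting of Theorem 2.*

*(a) The predictive error $E_\pi\Psi(f(x))-E_q\Psi(f(x))$ equals $-\frac{c_0}2a_3\Psi'(f_0)\eta+o(N^{-1})$ for the Laplace method. For VI and EP it is $O(N^{-2})$, and it is $o(N^{-2})$ under the logistic link.*

*(b) Let $L(f)=\int\psi f$ for a continuous $\psi\not\equiv0$. Then $|L(m)-L(\mu)|/\sqrt{\operatorname{Var}_\pi L}$ is $O(\sqrt n/N)$ for the Laplace method and $O(\sqrt n/N^2)$ for VI and EP. These orders are exact unless $\psi$ is orthogonal to the leading term of $m-\mu$. Outside that case, the ratio tends to zero if and only if $\nu>d/2$ and $\nu>d/6$, respectively.*

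## 4 Conclusion and future work

We have identified the leading errors of the three standard approximations in GP classification. VI and EP gain a full power of the local sample size over the Laplace method for means and predictions. They do not improve its order for variances or the evidence, and they agree with each other to leading order.

Theorem 1 allows any domain, but Theorem 2 is proved only on the torus. Domains with boundary would require further estimates on $\Sigma$. Theorem 2 also assumes noisy labels and fixed hyperparameters, so it does not rank EP and VI for nearly separable data with a growing prior amplitude. Both cases remain to be studied.

# Appendix

Appendix A collects standard facts and expands the site functions. Appendix B proves Theorem 1. Appendix C establishes the decay and the local limit of $\Sigma$, from which Appendix D deduces Theorem 2 and Corollary 3. Appendix E shows that the approximations exist.

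## A USEFUL FACTS

### A.1 Log-concave distributions

**(F1)** (Hargé, 2004.) If a random vector $V$ has a log-concave density with respect to the law of a Gaussian vector $G$, then $E\Phi(V-EV)\le E\Phi(G-EG)$ for every convex $\Phi$.

**(F2)** (Lovász and Vempala, 2007, Section 5.) Linear images of log-concave laws are log-concave. A real log-concave variable $W$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $E|W-EW|^k\le C_k\sigma^k$.

For both links, $\ell_i\ge0$, $0<\ell_i''\le1$, and the derivatives of orders three to six are bounded. For the logistic link this is immediate. For the probit link,
$$-\log\Psi(u)=u^2/2-\log\int_0^\infty e^{uz-z^2/2}dz+\text{const}.$$
The derivatives of the logarithm on the right are cumulants of a truncated normal law. That law is log-concave with variance below one, so (F2) applies.

### A.2 The site functions

Put $\rho_i=\Delta_i'$.

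**Lemma 4.** *For each method, $g_i=E\ell_i'(\mu_i+W_i)$ and $0<w_i\le1$. If $|\mu_i|,\sigma_i\le R$, then $w_i\ge c(R)>0$. If $\sigma_i\le\varepsilon\le1$, then $w_i=\ell_i''(\mu_i)+O(\varepsilon^2)$, $|\rho_i(u)|\le C(u^2+\varepsilon^2)$, and*
$$
\begin{aligned}
\rho_i(u)={}&\frac{t_i}2\big(u^2-(1-\chi)\sigma_i^2\big)+\frac{r_i}6\big(u^3-3(1-\chi)\sigma_i^2u\big)\\
&+\frac{\ell_i^{(5)}(\mu_i)}{24}\big(u^4-3(1-\chi)\sigma_i^4\big)+O(|u|^5+\varepsilon^5).
\end{aligned}\tag{3}
$$

*Proof.* For the Laplace method this follows from the definition and Taylor's theorem. Consider VI and EP, and drop the index $i$.

In EP, $\sigma^{-2}-w$ is the reciprocal of the variance at $X_i$ obtained by setting $w_i=0$. It is positive, so $W$ is log-concave. Integration by parts gives
$$E[W\Phi(W)]=\sigma^2E[\Phi'(W)-\rho(W)\Phi(W)]. \tag{4}$$
Taking $\Phi(u)=1$ and $\Phi(u)=u$ shows that $E\rho(W)=E[W\rho(W)]=0$. The same two equations hold for VI, by Gaussian integration by parts.

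Thus $g+wW$ is the $L^2$ projection of $\ell'(\mu+W)$ onto affine functions of $W$. With $W'$ an independent copy of $W$,
$$g=E\ell'(\mu+W),\qquad w=\frac{E[W\ell'(\mu+W)]}{\sigma^2}=\frac{E[(\ell'(\mu+W)-\ell'(\mu+W'))(W-W')]}{E(W-W')^2}.$$
Hence $0<w\le1$. By (F2) and the Cauchy–Schwarz inequality, at least half of the last denominator comes from the event $|W|,|W'|\le C\sigma$, for a large absolute $C$. This gives $w\ge c(R)$.

The projection property and Taylor's theorem give $\|\rho(W)\|_{L^2}\le C\sigma^2$. Applying (4) with $\Phi=u^2,u^3,u^4$ yields
$$EW^3=O(\sigma^6),\qquad EW^4=3\sigma^4+O(\sigma^7),\qquad EW^5=O(\sigma^8).$$
These also hold for VI. Expanding $\ell'$ about $\mu$, we obtain
$$g=\ell'(\mu)+\tfrac12t\sigma^2+\tfrac18\ell^{(5)}(\mu)\sigma^4+O(\sigma^5),\qquad w=\ell''(\mu)+\tfrac12r\sigma^2+O(\sigma^4).$$
Substitution into $\rho(u)=\ell'(\mu+u)-g-wu$ proves the remaining claims. ∎

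## B MOMENT EXPANSIONS: PROOF OF THEOREM 1

Let $U=f-\mu$. For $s\in[0,1]$, define $d\pi_s\propto e^{-s\sum_i\Delta_i(U_i)}dq$, with expectation $E_s$. Then $\pi_0=q$ and $\pi_1=\pi$. Relative to $\Pi$, the negative log density of $\pi_s$ is a sum of convex functions of the $f_i$, with second derivatives $s\ell_i''+(1-s)w_i$.

For a polynomial $\Phi$ in finitely many values $U_y$, Gaussian integration by parts under $q$ gives
$$E_s[U_x\Phi]=\sum_y\Sigma_{xy}E_s[\partial_y\Phi]-s\sum_i\Sigma_{xi}E_s[\rho_i(U_i)\Phi]. \tag{5}$$
There are no boundary terms, since the finite-dimensional marginals of $\pi_s$ have Gaussian tails. All bounds below are uniform in $s$ and in the points involved.

### B.1 A priori bounds

Let $e_x=E_sU_x$ and $\beta(s)=\sup_x|e_x|$. The map $s\mapsto d\pi_s/d\Pi$ is continuous in $L^2(\Pi)$, so $\beta$ is continuous. Also $\beta(0)=0$.

Suppose $\beta(s)\le1$. By (F1), $E_s\max_i|f_i-E_sf_i|\le\Lambda$. The convex event $\Omega=\{\max_i|f_i|\le11\Lambda+1\}$ therefore has probability at least $0.9$.

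On $\Omega$, the second derivatives above are at least $cw_i$ for some $c=c(\Lambda)\in(0,1]$. Thus $\pi_s(\cdot\mid\Omega)$ has a log-concave density relative to the centered GP with covariance $\Sigma_{cw}\preceq\Sigma/c$. For every finite linear combination $L$ of point evaluations, (F1) gives $\operatorname{Var}_s(L\mid\Omega)\le\operatorname{Var}_qL/c$.

By Chebyshev's inequality, $L$ lies in some interval of length $4(\operatorname{Var}_qL/c)^{1/2}$ with $\pi_s$-probability above $1/2$. The density bound in (F2) now implies
$$\operatorname{Var}_sL\le(64/c)\operatorname{Var}_qL. \tag{6}$$

Taking $\Phi=1$ in (5) and using Lemma 4, we find $\beta(s)\le C(\varepsilon^2+\beta(s)^2)$ whenever $\beta(s)\le1$. For small $\varepsilon$, continuity forces $\beta(s)\le2C\varepsilon^2$ on all of $[0,1]$. Hence (6) holds for every $s$, and (F2) gives
$$e_x=O(\varepsilon^2),\qquad E_s|U_x|^k\le C_k\varepsilon^k .$$

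### B.2 Means and variances

Put $V=U-e$. If $\Phi$ is a product of $k$ values of $U$ or $V$, Hölder's inequality and $\sum_i|\Sigma_{xi}|\le\Lambda$ show that the last sum in (5) is $O(\varepsilon^{k+2})$. The cases $k=1$ and $k=3$ give
$$
\begin{aligned}
E_s[U_xU_y]&=\Sigma_{xy}+O(\varepsilon^3),\\
E_s[U_xU_yU_zU_{z'}]&=\Sigma_{xy}\Sigma_{zz'}+\Sigma_{xz}\Sigma_{yz'}+\Sigma_{xz'}\Sigma_{yz}+O(\varepsilon^5).
\end{aligned}\tag{7}
$$
Since $e=O(\varepsilon^2)$, any factor $U$ in (7) may be replaced by $V$.

By (3) and (7), $E_s\rho_i=\chi t_i\sigma_i^2/2+O(\varepsilon^3)$. Equation (5) with $\Phi=1$ then gives
$$e_x=s\chi A_x+O(\varepsilon^3). \tag{8}$$
This proves the formula for the Laplace mean.

Subtracting $e_xE_s\Phi$ from (5) gives its centered form,
$$E_s[V_x\Phi]=\sum_y\Sigma_{xy}E_s[\partial_y\Phi]-s\sum_i\Sigma_{xi}\operatorname{Cov}_s(\rho_i,\Phi). \tag{9}$$
For $\Phi=V_yV_z$, the first sum vanishes. By (3) and (7), $\operatorname{Cov}_s(\rho_i,V_yV_z)=t_i\Sigma_{yi}\Sigma_{zi}+O(\varepsilon^5)$. Therefore
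$$E_s[V_xV_yV_z]=-s\sum_it_i\Sigma_{xi}\Sigma_{yi}\Sigma_{zi}+O(\varepsilon^5). \tag{10}$$

For $\Phi=V_x$, the same two equations give
$$\operatorname{Cov}_s(\rho_i,V_x)=\tfrac12t_iE_s[V_i^2V_x]+\big(t_ie_i+\tfrac12\chi r_i\sigma_i^2\big)\Sigma_{xi}+O(\varepsilon^5).$$
Insert (8) and (10), and use (9) at $s=1$. The result is $v(x)=\sigma^2(x)+B_x+\chi D_x+O(\varepsilon^5)$.

Finally, take $\chi=0$ and $s=1$. By (8), $e=O(\varepsilon^3)$, so
$$E_1U_x^2=\sigma_x^2+B_x+O(\varepsilon^5),\quad E_1U_x^3=T_x+O(\varepsilon^5),\quad E_1U_x^4=3\sigma_x^4+O(\varepsilon^5). \tag{11}$$
Now (3) gives $E_1\rho_i=\frac12t_iB_i+\frac16r_iT_i+O(\varepsilon^5)$. Equation (5) with $\Phi=1$ proves the formula for the VI and EP means.

### B.3 Evidence

Differentiating the log normalizing constant of $\pi_s$ gives
$$\log Z-\log Z_0=-\int_0^1\sum_iE_s\Delta_i\,ds. \tag{12}$$
Integrating (3), we obtain
$$E_s\Delta_i=t_iE_s\Big[\frac{U_i^3}6-(1-\chi)\frac{\sigma_i^2U_i}2\Big]+r_iE_s\Big[\frac{U_i^4}{24}-(1-\chi)\frac{\sigma_i^2U_i^2}4\Big]+O(\varepsilon^5).$$
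By (7) and (10), $E_sU_i^3=sT_i+3\sigma_i^2e_i+O(\varepsilon^5)$. By (7), the coefficient of $r_i$ depends on $s$ only through an $O(\varepsilon^5)$ term. Using (8),
$$E_s\Delta_i=E_0\Delta_i+st_i\big(\tfrac16T_i+\tfrac12\chi\sigma_i^2A_i\big)+O(\varepsilon^5).$$
Substituting into (12) proves the claim for VI. For the Laplace method, use in addition $E_0\Delta_i=r_i\sigma_i^4/8+O(\varepsilon^5)$.

For EP, we have $|\Delta_i(u)|\le C\varepsilon^2|u|+C\min(u^2,|u|^3)$, so $E_0[\Delta_i^2e^{|\Delta_i|}]=O(\varepsilon^6)$ for small $\varepsilon$. Hence $\log E_0e^{-\Delta_i}=-E_0\Delta_i+O(\varepsilon^6)$, and the claim follows as for VI. ∎

## C PROPERTIES OF THE EQUIVALENT KERNEL

Assumptions 1 and 2 hold from now on. Partition $\mathbb T$ into cubic cells of side $\delta=1/\lceil N^{1/(2d)}/h\rceil$. Then $\delta=o(h)$ and $n\delta^d\asymp\sqrt N$. Almost surely, for all large $n$, every cell $Q$ and label $y$ satisfy
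$$\left|\frac{\#\{i:X_i\in Q,\ Y_i=y\}}{nP(X\in Q,\,Y=y)}-1\right|\le N^{-1/6}. \tag{13}$$
Indeed, Chernoff's inequality bounds the probability of a failure by $Cn\exp(-cN^{1/6})$, which is summable. The remaining arguments are deterministic given (13). Fix $0<\theta<\min(\nu,1)$.

### C.1 Decay

We use a polynomial version of the commutator method of Combes and Thomas (1973).

**Lemma 5.** *Let $1\le M\le h^{-2\alpha}$, $b=hM^{1/(2\alpha)}$, and $1/M\le w_i\le1$ for all $i$. For $x\in\mathbb T$, set $G=(nb^d/M)\Sigma_w(x,\cdot)$ and $\omega(y)=(1+|y-x|/b)^d$. Then*
$$\|G(x+b\,\cdot)\|_{C^\theta(\mathbb R^d)}+b^{-d}\int_{\mathbb T}\omega^2G^2+\frac M{nb^d}\sum_iw_i\omega_i^2G_i^2\le C. \tag{14}$$
*Consequently, for every $R\ge0$,*
$$\sum_iw_i|\Sigma_w(x,X_i)|\le C\sqrt M,\qquad\sum_{|X_i-x|\ge Rb}|\Sigma_w(x,X_i)|\le\frac{CM}{(1+R)^{d/2}},\qquad\int|\Sigma_w(x,\cdot)|\le\frac{CM}n. \tag{15}$$
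*The constants do not depend on $n,M,w$ or $x$.*

*Proof.* Note that $h\le b\le1$. For complex-valued functions, put
$$\|\varphi\|_b^2=b^{-d}\sum_k(1+|2\pi bk|^2)^\alpha|\hat\varphi_k|^2,\qquad \mathcal E(\varphi,\psi)=b^{-d}\langle P\varphi,\psi\rangle_{L^2}+\frac M{nb^d}\sum_iw_i\varphi_i\bar\psi_i,$$
where $P$ is the Fourier multiplier $(b^2\kappa^2+|2\pi bk|^2)^\alpha$. The reproducing property reads $\mathcal E(G,\psi)=\bar\psi(x)$.

*Coercivity.* Let $[\varphi]_y$ be the $C^\theta$ norm of $\varphi(y+b\,\cdot)$ on the unit ball. Choose $\zeta\in C_c^\infty(\mathbb R^d)$ equal to one on that ball. Sobolev embedding and Parseval's identity in $y$ give
$$\int_{\mathbb T}[\varphi]_y^2\,dy\le C\sum_k|\hat\varphi_k|^2\,\big\|\zeta(z)e^{2\pi\mathrm i bk\cdot z}\big\|_{H^\alpha(\mathbb R^d)}^2\le Cb^d\|\varphi\|_b^2 .$$
Restricting $y$ to balls of radius $b/4$ shows that $\|\varphi(b\,\cdot)\|_{C^\theta(\mathbb R^d)}\le C\|\varphi\|_b$.

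If $y$ and $X_i$ share a cell, then $|\varphi(y)|^2\le2|\varphi_i|^2+C(\delta/b)^{2\theta}[\varphi]_y^2$. Average over the inputs in the cell, integrate in $y$, and use (13) and $Mw_i\ge1$. This gives
$$b^{-d}\int|\varphi|^2\le C\mathcal E(\varphi,\varphi)+C(\delta/h)^{2\theta}\|\varphi\|_b^2 .$$
Also $\|\varphi\|_b^2\le Cb^{-d}\int|\varphi|^2+C\mathcal E(\varphi,\varphi)$. For large $n$, it follows that $\|\varphi\|_b^2\le C\mathcal E(\varphi,\varphi)$.

Since $\mathcal E(G,G)=G(x)\le C\|G\|_b$, we obtain $\mathcal E(G,G)\le C$. This bounds the first term of (14).

*Weights.* Fix a coordinate $l$, and put $J(y)=e^{2\pi\mathrm i(y_l-x_l)}$ and $\lambda=(J-1)/b$. Define $P_0=P$ and $P_{j+1}=P_j\lambda-\lambda P_j$. By induction, $P_j$ is $J^j$ times a Fourier multiplier. The symbol of this multiplier is $b^{-j}$ times the $j$-th forward difference in $k_l$ of the symbol of $P$.

For $j\le d<2\alpha$, the $j$-th derivatives of $(b^2\kappa^2+|2\pi\xi|^2)^\alpha$ are at most $C(1+|\xi|)^{2\alpha-j}$. Multiplication by $J^{\pm1}$ is uniformly bounded for $\|\cdot\|_b$. Hence
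$$b^{-d}|\langle P_j\varphi,\psi\rangle_{L^2}|\le C\|\varphi\|_b\|\psi\|_b\qquad(j\le d).$$

We have $\lambda^jP=\sum_{k=0}^j\binom jk(-1)^kP_k\lambda^{j-k}$. Moreover $\mathcal E(G,\bar\lambda^j\psi)=0$ for $j\ge1$, because $\lambda(x)=0$. Therefore
$$\mathcal E(\lambda^jG,\psi)=-\sum_{k=1}^j\binom jk(-1)^k\,b^{-d}\langle P_k\lambda^{j-k}G,\psi\rangle_{L^2}.$$
Take $\psi=\lambda^jG$. Coercivity and induction on $j$ give $\mathcal E(\lambda^jG,\lambda^jG)\le C$ for $j\le d$. Writing $\lambda_l$ for the function associated with coordinate $l$, we have $\omega^2\asymp1+\sum_l|\lambda_l|^{2d}$. This proves (14).

By (13), $(nb^d)^{-1}\sum_{|X_i-x|\ge Rb}\omega_i^{-2}\le C(1+R)^{-d}$. Also $b^{-d}\int\omega^{-2}\le C$. Each bound in (15) now follows from (14), the Cauchy–Schwarz inequality and $1/M\le w_i\le1$. ∎

### C.2 Control of every solution

**Lemma 6.** *Uniformly over all solutions of the three methods, $\|\mu-f_0\|_\infty\to0$. For large $n$, they satisfy $w_i\ge c$, $\sup_{x,y}|\Sigma(x,y)|\le C/N$ and $\sup_x\sum_i|\Sigma_{xi}|\le C$.*

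*Proof.* Put $\bar\ell_i(u)=E\ell_i(u+W_i)$, so that $g_i=\bar\ell_i'(\mu_i)$. The variance of $W_i$ is at most the prior variance. By (1) and convexity,
$$\|\mu\|_{\mathbb H}^2=-\sum_i\mu_i\bar\ell_i'(\mu_i)\le\sum_i\bar\ell_i(0)\le Cn .$$
Thus $\|\mu\|_\infty\le C\sqrt n$.

*Linearization.* Define $\bar f_i$ by letting $\Psi(\bar f_i)$ be the fraction of positive labels in the cell of $X_i$. By (13), $\max_i|\bar f_i-f_0(X_i)|\to0$. The scores $S_i=\ell_i'(\bar f_i)$ are bounded. They sum to zero in each cell, because $\bar f_i$ maximizes the likelihood there among constants.

The numbers $S_i$ stay in a compact subset of the open range of $\ell_i'$. The function $\ell_i'$ is monotone, Lipschitz and of constant sign, and $EW_i^2\le C$. Splitting the expectation at $|W_i|=|u|/2$ shows that $\bar\ell_i'(u)$ approaches the endpoints of that range as $u\to\pm\infty$, uniformly in $i$ and $n$. Hence $\bar\ell_i'(u_i)=S_i$ for some $|u_i|\le C$.

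By Chebyshev's inequality, $\bar\ell_i''\ge c$ on $[u_i-1,u_i+1]$. We may therefore write
$$g_i=S_i+\tilde w_i(\mu_i-u_i),\qquad 1/M\le\tilde w_i\le1,\qquad M=C(1+\|\mu\|_\infty).$$
Here $M\le C\sqrt n\le h^{-2\alpha}$ for large $n$, so Lemma 5 applies to $\tilde\Sigma=\Sigma_{\tilde w}$. For any $\varphi\in\mathbb H$, testing (1) against $\tilde\Sigma(x,\cdot)$ gives
$$\mu(x)-\varphi(x)=\sum_i\tilde\Sigma_{xi}\tilde w_i(u_i-\varphi_i)-\sum_i\tilde\Sigma_{xi}S_i-\langle\varphi,\tilde\Sigma(x,\cdot)\rangle_{\mathbb H}. \tag{16}$$

*The score term.* In cells meeting the ball of radius $Rb$ about $x$, use the zero sums of the $S_i$ and the Hölder bound in (14). In all other cells, use (15). This gives
$$\Big|\sum_i\tilde\Sigma_{xi}S_i\Big|\le CM\big[(1+R)^d(\delta/h)^\theta+(1+R)^{-d/2}\big].$$
Letting $R\to\infty$ slowly makes the right side $o(1)M$.

*Conclusion.* Taking $\varphi=0$ in (16) gives $M\le C+C\sqrt M+o(1)M$. Hence $M\le C$, and Lemma 4 gives $w_i\ge c$. Lemma 5, applied to $w$ with a constant $M$, gives the stated bounds on $\Sigma$.

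In particular, $\sup_u|\bar\ell_i'(u)-\ell_i'(u)|\le\sigma_i\to0$, so $\max_i|u_i-f_0(X_i)|\to0$. For a fixed trigonometric polynomial $\varphi$, the last term of (16) is at most $C_\varphi\int|\tilde\Sigma(x,\cdot)|=O(1/n)$. Thus
$$\limsup_n\|\mu-\varphi\|_\infty\le C\|f_0-\varphi\|_\infty,$$
with $C$ independent of $\varphi$. Such polynomials are dense in $C(\mathbb T)$, which proves uniform convergence. ∎

### C.3 The local limit

Let $x_n\to x_0$ in $\mathbb T$, and choose any solution for each $n$. Write $X_i=x_n+hz_i$, with $z_i$ a representative nearest the origin. By (13), $\delta=o(h)$ and Lemma 6,
$$N^{-1}\sum_i\ell_i^{(j)}(\mu_i)\,\delta_{z_i}\longrightarrow p(x_0)I_j(x_0)\,dz\qquad(j=2,3,4) \tag{17}$$
against compactly supported continuous functions. Here $\delta_{z_i}$ is a point mass. These measures have uniformly bounded variation on unit cubes. By Lemma 4, $\ell_i''(\mu_i)$ may be replaced by $w_i$.

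**Lemma 7.** *With $\gamma=\gamma(x_0)$, we have $N\Sigma(x_n+hz,x_n+hz')\to K_\gamma(z-z')$ locally uniformly in $(z,z')$. Moreover $K_\gamma\in L^1(\mathbb R^d)$.*

*Proof.* Consider the periodic functions $G_n(z)=N\Sigma(x_n,x_n+hz)$. By (14) with constant $M$, they are bounded in $C^\theta(\mathbb R^d)$. Every subsequence therefore has a further subsequence converging locally uniformly to some $G_\infty$. By (14) and Fatou's lemma, $\int(1+|z|)^{2d}G_\infty^2<\infty$. In particular, $G_\infty\in L^1\cap L^2$.

Take $\varphi$ with $\hat\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Apply the reproducing property of $\Sigma$ to the periodization of $\varphi((\cdot-x_n)/h)$. This gives
$$\int_{\mathbb R^d}G_n\,(h^2\kappa^2-\nabla^2)^\alpha\varphi+\frac1N\sum_i\sum_{k\in\mathbb Z^d}w_iG_n(z_i)\varphi(z_i+k/h)=\sum_{k\in\mathbb Z^d}\varphi(k/h).$$
The function $(h^2\kappa^2-\nabla^2)^\alpha\varphi$ converges to $(-\nabla^2)^\alpha\varphi$ in the Schwartz space. Using (17) and the rapid decay of $\varphi$, we obtain
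$$\int G_\infty\big[(-\nabla^2)^\alpha+\gamma\big]\varphi=\varphi(0).$$
Thus $\hat G_\infty(\xi)=(\gamma+|2\pi\xi|^{2\alpha})^{-1}$ for $\xi\ne0$, so $G_\infty=K_\gamma$.

For the two-variable statement, apply this conclusion to the centers $x_n+hz_n$, where $z_n$ is any bounded sequence. ∎

## D EVALUATION OF THE ERRORS

### D.1 Proof of Theorem 2

The Matérn prior has continuous paths and $E_\Pi\|f\|_\infty<\infty$. By Lemma 6, Theorem 1 applies with constant $\Lambda$ and $\varepsilon^2=C/N$. Its remainders are smaller than those claimed, so it remains to evaluate the sums (2).

Scaling gives
$$K_\gamma(0)=c_0\gamma^{-\nu/\alpha},\qquad\int K_\gamma=\gamma^{-1},\qquad\int K_\gamma^3=c_3\gamma^{d/\alpha-3}.$$
Write the first and third quantities as $\int\hat K_\gamma$ and $\iint\hat K_\gamma(\xi)\hat K_\gamma(\xi')\hat K_\gamma(\xi+\xi')$. Differentiating with $\partial_\gamma\hat K_\gamma=-\hat K_\gamma^2$ yields
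$$\int K_\gamma^2=\frac\nu\alpha c_0\gamma^{-\nu/\alpha-1},\qquad\iint K_\gamma(z)K_\gamma(z-z')^2K_\gamma(z')=\Big(1-\frac d{3\alpha}\Big)c_3\gamma^{d/\alpha-4}.$$

Take $x_n\to x_0$. The rescaled sums $NA$, $N^2T$, $N^2B$ and $N^2D$ at $x_n$ are integrals against the measures in (17), or against their products. Each integration variable carries a factor $N\Sigma(x_n,x_n+hz)$, and all other factors are bounded. By (15), the part where some variable has $|z|>R$ is $O(R^{-d/2})$, uniformly in $n$.

Lemma 7 and (17) therefore permit passage to the limit. Convergence along every such sequence, to a continuous limit, implies uniform convergence on $\mathbb T$. Treating $\sigma^2$, $A$, $T$, $B$ and $D$ in turn, and using $pI_j=\gamma a_j$ for $j=3,4$, we find
$$
\begin{aligned}
\sigma^2&=c_0\eta+o(N^{-1}), & A&=-\tfrac12c_0a_3\eta+o(N^{-1}),\\
T&=-c_3a_3\eta^2+o(N^{-2}), & B&=\tfrac12c_3\big(1-\tfrac d{3\alpha}\big)a_3^2\eta^2+o(N^{-2}),\\
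D&=\tfrac\nu{2\alpha}c_0^2(a_3^2-a_4)\eta^2+o(N^{-2}).
\end{aligned}
$$
The same argument gives
$$\sum_i\Sigma_{xi}\big(\tfrac12t_iB_i+\tfrac16r_iT_i\big)=\tfrac12a_3B_x+\tfrac16a_4T_x+o(N^{-2}). \tag{18}$$
These expressions prove the mean and variance formulas.

For continuous $\psi$, (13) and Lemma 6 imply $n^{-1}\sum_i\ell_i^{(j)}(\mu_i)\psi_i\to\int pI_j\psi$. Applying this to the evidence expansion in Theorem 1 completes the proof. ∎

### D.2 Proof of Corollary 3

(a) Expand $\Psi$, whose derivatives are bounded, about $\mu(x)$. For the Laplace method, (7) shows that the predictive error is $\Psi'(\mu)(m-\mu)+O(\varepsilon^3)$. For VI and EP, (11) shows that it is
$$\Psi'(\mu)(m-\mu)+\tfrac12\Psi''(\mu)B+\tfrac16\Psi'''(\mu)T+O(\varepsilon^5)=O(N^{-2}).$$
Under the logistic link, $\Psi''(f_0)=a_3\Psi'(f_0)$ and $\Psi'''(f_0)=a_4\Psi'(f_0)$. The leading terms then cancel by (18).

(b) We show that $\operatorname{Var}_\pi L\asymp1/n$. Both of the following bounds hold for Riemann sums and pass to $L$ by $L^2$ convergence. By (6) and (15),
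$$\operatorname{Var}_\pi L\le C\operatorname{Var}_qL\le C/n .$$
Since $\ell_i''\le1$, the Cramér–Rao inequality shows that the posterior covariance dominates $\Sigma_{(1,\dots,1)}$. For a fixed trigonometric polynomial $\varphi$ with $L(\varphi)\neq0$, it follows that
$$\operatorname{Var}_\pi L\ge\frac{L(\varphi)^2}{\|\varphi\|_{\mathbb H}^2+\sum_i\varphi_i^2}\ge\frac cn .$$
Integrating the uniform expansion of $m-\mu$ against $\psi$ gives the stated orders. Finally, $\sqrt n/N\to0$ exactly when $\nu>d/2$, and $\sqrt n/N^2\to0$ exactly when $\nu>d/6$. ∎

## E EXISTENCE OF THE APPROXIMATIONS

The Laplace mean is the minimizer of the strongly convex functional $\frac12\|f\|_{\mathbb H}^2+\sum_i\ell_i(f_i)$.

For EP, take $(w,y)\in[0,1]^n\times\mathbb R^n$. Put $\lambda_i=\Sigma_w(X_i,X_i)^{-1}-w_i$, which is at least the reciprocal of the prior variance at $X_i$. Choose the unique $g_i$ for which the density proportional to
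$$\exp\{-\lambda_iu^2/2+g_iu-\ell_i(y_i+u)\}$$
has mean zero, and let $W_i$ have this density. By (F1), $EW_i^2\le1/\lambda_i\le C$. Define
$$w_i'=\frac{E[W_i\ell_i'(y_i+W_i)]}{EW_i^2}\in[0,1],\qquad\mu=\operatorname*{argmin}_{f\in\mathbb H}\Big\{\tfrac12\|f\|_{\mathbb H}^2+\sum_iE\ell_i(f_i+W_i)\Big\}.$$

Comparison with $f=0$ gives $\|\mu\|_\infty\le C\sqrt n$. The continuous map $(w,y)\mapsto(w',(\mu_i)_i)$ thus sends a compact box into itself, and Brouwer's theorem provides a fixed point. At that point, integration by parts gives $g_i=E\ell_i'(\mu_i+W_i)$ and $(\lambda_i+w_i)EW_i^2=1$. The first identity and the definition of $\mu$ give (1). The second is the EP variance condition.

The same construction with $W_i\sim\mathcal N(0,\Sigma_w(X_i,X_i))$ and $g_i=E\ell_i'(\mu_i+W_i)$ gives a VI solution. ∎
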